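# Redundancy-Free Message Passing on Arcs Surpasses Every Finite Stage of the Weisfeiler-Lehman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Redundancy-Free Graph Neural Network (RFGNN) prunes repeated nodes from the computation trees of a GNN. Its main theorem states that the resulting model is strictly more powerful than the Weisfeiler-Lehman test (1-WL). That statement is known to fail for nodes, and it fails for graphs too. We show that a much stronger statement holds when the same pruning rule is applied to arcs (directed edges). The resulting trees are subtrees of the ordinary WL-subtrees and carry no identifiers or positional labels. We prove that: (1) for all $k\ge2$ and $r\ge1$, trees of height $4(k+1)2^r$ are strictly more powerful than $r$ rounds of $k$-WL, on graphs of any size and degree; (2) this height is optimal within a factor of 6; and (3) trees of height $4\ell$ count homomorphisms from all patterns with no path longer than $\ell$, and only families of patterns with bounded path length can be counted at bounded height.

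## 1 Introduction

A message passing GNN represents a node by the tree of all walks that start there, called its WL-subtree. Chen et al. [1] argue that many of these walks are redundant. Their RFGNN keeps only the *epaths*, which are the simple paths and the cycles that close at the root. Their main theorem [1, Section 4.2] says that the pruned trees separate everything that WL-subtrees separate, and more.

Bause et al. [2] refuted the first half of this claim at the node level. Other path-based models [3, 4, 5] dominate 1-WL by iterating their aggregation. Against higher-order tests, their guarantees are existential: with long enough paths, they separate *some* pair of graphs that the test does not. This leaves open whether pruning alone can dominate 1-WL, let alone $k$-WL.

We show that it can do both. Our model, Arc-RFGNN, retains the epaths and the update rule of [1], but builds the trees in the line digraph. A flow may then cross each edge once in each direction, apart from the closing step that epaths already allow. The line digraph does not itself add power, since without pruning one gets the WL-subtree back. The gain comes from the missing branches. We prove that the shape of the pruned tree reveals exactly which earlier node a path runs into.

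Our contributions are as follows. 1) We give a local rule that recovers all chords of a path from the unlabelled tree. 2) We deduce that trees of bounded height count homomorphisms from arbitrarily large patterns of bounded path length, and we prove a converse. 3) We replace 1-WL in the theorem of [1] by $k$-WL for every $k\ge 2$, and show that the height needed for $r$ rounds is $\Theta(k2^r)$. 4) We show that a change of pruning rule is unavoidable.

Section 2 fixes notation. Section 3 explains why the original rule loses information. Section 4 presents the model and the main results. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Graphs are finite, simple and undirected, and may have node and edge features. An edge $uv$ gives two *arcs*, $(u,v)$ and $(v,u)$. A walk $W=(w_0,\dots,w_t)$ has length $t$, and it is a *path* if its nodes are distinct. We write $Wy$ for $W$ extended by $y$. The *atomic type* of a tuple of nodes records the equalities, adjacencies and features among its entries.

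**Weisfeiler-Lehman tests.** 1-WL starts from the node features. Each round refines the colour of a node by the multiset of its neighbours' colours, paired with the edge features. For $k\ge2$ we use the folklore version of $k$-WL, which is the stronger of the two usual conventions. It starts with the atomic type $c^0(\bar u)$ of each $\bar u\in V^k$ and sets
$$c^{t+1}(\bar u)=\Big(c^t(\bar u),\ \{\!\{\,(c^t(\bar u[1\leftarrow w]),\dots,c^t(\bar u[k\leftarrow w]))\mid w\in V\,\}\!\}\Big),\tag{1}$$
where $\bar u[i\leftarrow w]$ replaces the $i$-th entry by $w$. Two graphs are distinguished in $r$ rounds if their multisets of colours $c^r$ differ.

**Patterns.** A *pattern* $F$ is a graph whose nodes and edges may prescribe a feature or be left blank. We write $\hom(F,G)$ for the number of maps $V(F)\to V(G)$ that preserve edges and prescribed features. We write $\hom(F,s;G,u)$ for the number of those that send $s$ to $u$. The *reach* of a connected rooted pattern $(F,s)$ is the greatest length of a path starting at $s$.

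**Epaths and their trees.** Following [1], an *epath* is a walk without repeated nodes, except that a walk of length greater than 2 may end where it began. The Truncated ePath Tree (TPT) of height $h$ at $u$ consists of the epaths from $u$ of length at most $h$, ordered by extension. The Truncated ePath Forest (TPF) is the multiset of all TPTs of a graph. These definitions also apply to digraphs.

## 3 Node-Based Pruning and Its Limits

Bause et al. [2] observed that a TPT stops growing while a WL-subtree does not. The next two lemmas are elementary extensions of their observation. They show what has to change.

**Lemma 1.** *There are two connected featureless graphs on 16 nodes that are distinguished by four rounds of 1-WL but have isomorphic TPFs at every height.*

So the readout does not rescue the claim of [1]. Neither does any other choice of flows without repeated edges.

**Lemma 2.** *Suppose a rule assigns to every connected rooted graph a prefix-closed set of walks from the root that together reach every node. If no selected walk repeats an undirected edge, then there are two rooted graphs whose roots are distinguished by 1-WL but whose trees of selected walks are isomorphic.*

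Some flows must therefore cross an edge twice. We next allow one crossing in each direction.

## 4 Redundancy-Free Message Passing on Arcs

### 4.1 The Arc-RFGNN Framework

**Definition 1** (Extended trail, *etrail*). *An* arc-trail *is a walk that uses no arc twice. A* closing walk *is a walk $(w_0,\dots,w_t)$ with $t\ge4$ such that $(w_0,\dots,w_{t-1})$ is an arc-trail and $(w_{t-1},w_t)=(w_0,w_1)$. An* etrail *is an arc-trail or a closing walk.*

For example, $(u,v,u)$ is an arc-trail, $(u,v,w,u,v)$ is a closing walk, and $(u,v,u,v)$ is not an etrail.

**Definition 2** (Truncated eTrail Tree and Forest). *The tree $\mathtt{TTT}^h(G,u)$ consists of the etrails from $u$ of length at most $h$, ordered by extension. A tree node carries the feature of the last node of its walk, and the tree edge above it carries the feature of the last edge. The forest $\mathtt{TTF}^h(G)$ is the multiset of these trees over all $u\in V(G)$.*

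The line digraph of $G$ has the arcs of $G$ as nodes, with an edge from $(a,b)$ to every $(b,c)$. Its epaths are exactly the etrails of positive length. Thus $\mathtt{TTT}^h(G,u)$ is obtained by attaching to a root the height-$(h-1)$ TPTs of the arcs leaving $u$.

**Arc-RFGNN.** The network is that of [1], run on this forest. It computes, from the leaves upward,
$$\mathbf h_W=\psi^{(t)}\Big(\mathbf x_{w_t},\sum_{Wy\text{ child of }W}\phi^{(t)}(\mathbf e_{w_t,y},\mathbf h_{Wy})\Big),\qquad \mathbf h_G=\sum_{u\in V(G)}\mathbf h_{(u)}.\tag{2}$$

Isomorphic forests give equal outputs. Conversely, on any finite set of graphs, we can choose multilayer perceptrons $\phi^{(t)},\psi^{(t)}$ level by level so that they output one-hot codes of their arguments. Each sum then encodes a multiset, as in [6], and non-isomorphic trees or forests give different outputs. We therefore measure expressive power by isomorphism of trees and forests.

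### 4.2 The Expressive Power of Arc-RFGNN

The tree does not label the places where a walk revisits a node. Our key lemma recovers this information from its shape.

**Lemma 3** (Decoding). *For each $i\ge0$ there is an isomorphism-invariant property $R_i$ of nodes in unlabelled rooted trees such that the following holds. Let $W=(w_0,\dots,w_t)$ be an arc-trail in any graph $G$, with $t>i$. Suppose that each of $w_0,\dots,w_{i-1}$ occurs exactly once in $(w_0,\dots,w_{t-1})$, and that $h\ge\max\{6,\,t+3i+2\}$. Then $W$ has property $R_i$ in $\mathtt{TTT}^h(G,w_0)$ if and only if $w_t=w_i$.*

Closing walks mark the returns to the root, which gives $R_0$. To recognize $w_{i+1}$, step to $w_i$ and ask whether every available step out of $w_i$, other than to an earlier $w_j$, can be undone at once. This holds exactly when we arrived from $w_{i+1}$. Had we arrived from another neighbour $y$, the arc to $y$ would still be free, but the arc back would be spent.

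**Lemma 4.** *Let $\ell\ge1$. Any isomorphism $\varphi:\mathtt{TTT}^{4\ell}(G,u)\to\mathtt{TTT}^{4\ell}(H,u')$ maps the paths of length at most $\ell$ from $u$ bijectively onto those from $u'$. Each such path $P$ has the same atomic type as $\varphi(P)$.*

Lemma 4 concerns at most $\ell+1$ nodes at a time. It nevertheless controls patterns of unbounded size.

**Theorem 1** (Pattern counting). *If $\mathtt{TTT}^{4\ell}(G,u)\cong\mathtt{TTT}^{4\ell}(H,u')$, then*
$$\hom(F,s;G,u)=\hom(F,s;H,u')$$
*for every connected rooted pattern of reach at most $\ell$. Consequently, $\mathtt{TTF}^{4\ell}(G)$ determines $\hom(F,G)$ for every pattern $F$ with no path longer than $\ell$.*

We now state the main result. Increasing the height never loses information, because a tree determines its truncations.

**Theorem 2** (Main theorem). *Let $r\ge1$.*

*(a) Nodes distinguished by $r$ rounds of 1-WL have non-isomorphic trees $\mathtt{TTT}^{4r}$.*

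*(b) For every $k\ge2$, graphs distinguished by $r$ rounds of $k$-WL have non-isomorphic forests $\mathtt{TTF}^{4(k+1)2^r}$.*

*(c) For every $k\ge1$, there are two graphs with non-isomorphic forests $\mathtt{TTF}^{4(k+1)}$ that $k$-WL does not distinguish in any number of rounds.*

*(d) For every $k\ge2$, there are two graphs with isomorphic forests $\mathtt{TTF}^{k2^r}$ that $k$-WL distinguishes in $r$ rounds.*

Parts (a) and (c) give a valid form of the theorem of [1]. By (b) and (c), Arc-RFGNN of height $4(k+1)2^r$ is strictly more powerful than $r$ rounds of $k$-WL. By (b) and (d), the least height $h^*(k,r)$ that subsumes those rounds satisfies
$$k2^r<h^*(k,r)\le4(k+1)2^r\le 6k2^r\qquad(k\ge2).$$

### 4.3 Understanding What Arc-RFGNN Captures

**Iterated path-based tests.** Define *$\ell$-path refinement* as follows. Start from the node features. In each round, refine the colour of $u$ by the multiset of paths of length at most $\ell$ from $u$, recording each path by its atomic type and its sequence of current colours. For $\ell=1$ this is 1-WL. Round by round, it refines Path-WL with length $\ell$ and distance parameter at most one [4], and also $(\ell-1)$-loopy WL [5], since both use only part of this record.

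**Corollary 1.** *The tree $\mathtt{TTT}^{4\ell r}(G,u)$ determines the colour of $u$ after $r$ rounds of $\ell$-path refinement.*

**The whole graph from one tree.** At linear height, nothing is lost.

**Corollary 2.** *If $G$ is connected and has $n$ nodes, then $\mathtt{TTT}^{4n}(G,u)$ determines $(G,u)$ up to isomorphism among all connected rooted graphs. For $n\ge3$, height $n$ does not suffice in general.*

**The limit of bounded height.** Theorems 1 and 2 have converses. In particular, a graph invariant is determined at some fixed height if and only if it is determined by some fixed number of rounds of some $k$-WL.

**Theorem 3.** *For $h\ge1$, graphs not distinguished by $h$ rounds of $(h+1)$-WL have isomorphic forests $\mathtt{TTF}^h$. Moreover, the homomorphism counts from a family of featureless patterns are all determined at one fixed height if and only if the lengths of the paths in these patterns are bounded.*

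**Memory consumption.** For maximum degree $\Delta\ge2$, the forest has $O(n\Delta^h)$ nodes. This is linear in $n$ for fixed $\Delta$ and $h$. As with RFGNN, it is exponential in the height, so our results concern expressive power and make no claim of practical speed.

## 5 Related Work

**Path-based GNNs.** Trees of simple paths go back to Godsil [16]. The closest work to ours is RFGNN [1], together with its analysis in [2]. PathNN [3], Path-WL [4] and loopy WL [5] aggregate over paths repeatedly. The latter two are shown to be incomparable with $k$-WL. Theorem 2 gives containment for every fixed number of rounds, and part (d) shows that the number of rounds must enter the bound. Placing states on arcs is an established design [7]. Iterated line graphs have recently been combined with 3-WL [18], whereas we use one transformation followed by aggregation on a tree.

**Explicit node identities.** Anonymous walks record which positions of a walk coincide. Micali and Zhu [13] reconstruct neighbourhoods from such records, and Kim et al. [14] use them to obtain universal models. Soeteman and ten Cate [15] obtain homomorphism counts and a complete hierarchy by marking nodes recursively. The power of identity information is thus known. What is new in Lemma 3 is that a pruned WL-subtree contains this information without being given it.

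**Homomorphism counts.** We use Lovász's passage from homomorphisms to embeddings [12] and Dvořák's interpolation method [8], whose bounded-depth consequences are developed in [9, 10]. Appendix A.4 adapts that method. The threshold $(k+1)2^r$ also appears in the lower bound of [17] for counting induced paths with $k$-WL. Theorem 2(c) relies on [11], and the second half of Theorem 3 relies on [9, 10].

## 6 Conclusions

Pruning repeated nodes does not preserve the power of 1-WL. Pruning repeated arcs yields trees that surpass $r$ rounds of $k$-WL at height $\Theta(k2^r)$ and identify connected graphs at linear height. The exact constant in $h^*(k,r)$ remains open. We have not evaluated the model empirically.

## Appendix

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take a cycle $a_1a_2a_3a_4$ and attach one gadget at each $a_i$. Gadget A is a triangle through $a_i$. Gadget B consists of two pendant paths of length 2. Let $G$ have the gadgets A, A, B, B and let $H$ have A, B, A, B, in cyclic order. Both graphs have 16 nodes.

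Fix a root in the $i$-th gadget, possibly $a_i$ itself. An epath that enters another gadget through $a_j$ cannot leave it. For either type of gadget, the continuations inside it form two chains of two tree nodes. The TPT thus depends only on the type of the root's own gadget and on the root's position in it. Hence the TPFs agree.

The attachment nodes of the B gadgets are exactly the nodes of degree 4 that have a walk of length 2 to a node of degree 1. Three rounds of 1-WL recognize them. Two of them are adjacent in $G$ and none are adjacent in $H$, which the fourth round detects. ∎

*Proof of Lemma 2.* Let $G$ be a triangle with root $u$, and let $S$ be its tree of selected walks, which is finite. Regard $S$ as a rooted input graph. The only walks from its root without repeated edges are paths, and all of them must be selected in order to reach every node. So the rule assigns the tree $S$ to both inputs. The graph $S$ has a node of degree 1 and $G$ has none. Since $S$ is connected, 1-WL eventually distinguishes the roots. ∎

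### A.2 Proofs of Lemmas 3 and 4

Fix the root $u=w_0$ and consider first the untruncated tree. A closing walk has no children. An arc-trail that ends at $w\ne u$ has entered $w$ once more than it has left $w$. It has entered at most $\deg(w)$ times, so some arc out of $w$ is unused. Such an arc-trail therefore has children, and all of them are arc-trails. An arc-trail of length at least 3 that ends at $u$ has a closing child. Hence:

$(\ast)$ *Among etrails of length at least 3, the leaves are exactly the closing walks.*

The same holds in $\mathtt{TTT}^h$ for etrails of length less than $h$.

*Proof of Lemma 3.* We define $R_i$ by induction on $i$.

**The property $R_0$.** At depth $t\le1$, declare $R_0$ false. At depth $t\ge3$, let $R_0$ say that the node has a child that is a leaf. This is correct by $(\ast)$, because $h\ge t+2$.

At depth $t=2$, write $W=(u,v,y)$ and let $d=\deg(u)$, the number of children of the root.

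- If $y\ne u$, then $(u,v,y,v,u)$ is a grandchild of $W$. It has $d-1$ arc-trail children and one closing child.
- If $y=u$, then any grandchild with a leaf child has the form $(u,v,u,z,u)$ with $z\ne v$. It has $d-2$ arc-trail children and one closing child.

So let $R_0$ say that no grandchild has both a leaf child and exactly $d$ children. This is correct for $h\ge6$.

**The property $R_{i+1}$.** A tree node $W$ has $R_{i+1}$ if both of the following hold.

1. $W$ has none of $R_0,\dots,R_i$.
2. $W$ has a child $W'$ with $R_i$ such that every non-leaf child $W''$ of $W'$ with none of $R_0,\dots,R_{i-1}$ has a child with $R_i$.

Assume the hypotheses of the lemma for $i+1$, and put $y=w_t$. By induction, $R_0,\dots,R_i$ are correct at $W$. Since $i+1\le t-1$, the node $w_{i+1}$ differs from $w_0,\dots,w_i$. So if $y\in\{w_0,\dots,w_i\}$, then $y\ne w_{i+1}$ and condition 1 fails, as required.

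Otherwise condition 1 holds, and each of $w_0,\dots,w_i$ occurs exactly once in $W$. We check that the induction hypothesis applies to every test in condition 2. All tested walks have length at most $t+3$, and $h\ge(t+3)+3i+2$.

- The children of $W$ are arc-trails, as $y\ne u$. So $R_i$ is correct on them, and the only candidate for $W'$ is $Ww_i$.
- In $W'$, each of $w_0,\dots,w_{i-1}$ still occurs once. By $(\ast)$, its non-leaf children are its arc-trail children. So $R_0,\dots,R_{i-1}$ are correct on them.
- A child $W''=W'z$ with none of these properties has $z\notin\{w_0,\dots,w_i\}$. In particular $z\neq u$, so its children are arc-trails, and $R_i$ is correct on them.

The only arcs of $W$ incident with $w_i$ are $(w_i,w_{i+1})$ and, if $i>0$, the arc $(w_{i-1},w_i)$. Hence $W'$ exists if and only if $y\in\mathcal N(w_i)$. In that case, the walks $W''$ in condition 2 are exactly the walks $W'z$ with
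$$z\in Z:=\mathcal N(w_i)\setminus\{w_0,\dots,w_{i-1},w_{i+1}\}.$$
For $z\in Z$, the arc $(z,w_i)$ has been used in $W'z$ if and only if $z=y$. So $W'z$ has a child with $R_i$ if and only if $z\ne y$.

Condition 2 therefore says that $y\in\mathcal N(w_i)\setminus Z$. As $y\notin\{w_0,\dots,w_i\}$, this is equivalent to $y=w_{i+1}$. ∎

*Proof of Lemma 4.* Every walk of length at most 1 is a path, and $\varphi$ preserves features. This settles $\ell=1$, so assume $\ell\ge2$, and thus $4\ell\ge6$.

Suppose that $P=(w_0,\dots,w_t)$ and $\varphi(P)$ are both paths, with $1\le t\le\ell$. The children of $P$ are the arc-trails $Py$ for all $y\in\mathcal N(w_t)$. For $j<t$, Lemma 3 shows that $R_j$ is correct on them whenever $t+3j+3\le4\ell$. The same is true for $\varphi(P)$.

If $t<\ell$, this inequality holds for all $j\le t-1$. A child is then a path exactly when it has none of $R_0,\dots,R_{t-1}$. By induction on $t$, the map $\varphi$ is a bijection on paths of length at most $\ell$.

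For any $t\le\ell$, the inequality holds for all $j\le t-2$. Thus $w_tw_j$ is an edge exactly when $P$ has a child with $R_j$, and the tree edge to that child carries its feature. Applying this to every prefix of $P$ shows that $P$ and $\varphi(P)$ have the same chords with the same features. The features along the paths agree as well. ∎

### A.3 Proof of Theorem 1

Let $\varphi$ be as in Lemma 4. It commutes with taking prefixes. Fix $(F,s)$ of reach at most $\ell$. We place the nodes of $F$ one at a time, always next to the deepest position of the current path to which the unplaced part is attached.

For a nonempty connected set $K\subseteq V(F)\setminus\{s\}$, let $\partial K$ be the set of nodes outside $K$ that have a neighbour in $K$. Let $\alpha:\partial K\to\{0,\dots,t\}$ have maximum value $t$. Call $(K,\alpha)$ *feasible* if there are pairwise disjoint nonempty connected sets $B_0,\dots,B_t\subseteq V(F)\setminus K$ such that:

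- $s\in B_0$;
- an edge joins $B_j$ to $B_{j+1}$ for each $j<t$;
- each $y\in\partial K$ lies in some $B_j$ with $j\ge\alpha(y)$.

Let $P=(w_0,\dots,w_t)$ be a path from $u$. Extend each map $K\to V(G)$ by $y\mapsto w_{\alpha(y)}$ on $\partial K$. Let $N_G(K,\alpha,P)$ count the maps whose extension respects the features of the nodes in $K$ and all edges meeting $K$, including their features.

**Claim.** *If $(K,\alpha)$ is feasible, then $t<\ell$, and $N_G(K,\alpha,P)=N_H(K,\alpha,\varphi(P))$ for every path $P$ of length $t$ from $u$.*

We use induction on $|K|$. Choose $y\in\partial K$ with $\alpha(y)=t$, and a neighbour $z\in K$ of $y$. Then $y\in B_t$. Passing through $B_0,\dots,B_t$ in order and then to $z$ gives a path from $s$ of length at least $t+1$. Hence $t+1\le\ell$.

The image of $z$ must be a neighbour $w$ of $w_t$. Write $\varphi(P)=(w'_0,\dots,w'_t)$, and match the neighbours of $w_t$ with those of $w'_t$ as follows.

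1. If $w=w_j$ with $j<t$, match it with $w'_j$. Put $Q=P$ and $\alpha(z)=j$.
2. If $w$ is not on $P$, match it with the last node of $\varphi(Pw)$. Put $Q=Pw$ and $\alpha(z)=t+1$.

By Lemma 4, this matching is a bijection, and $Q$ and $\varphi(Q)$ have the same atomic type. So the constraints on $z$ and on its edges to $\partial K$ hold in both graphs or in neither. If they hold, the number of completions in $G$ is
$$\prod_{K'}N_G\big(K',\alpha|_{\partial K'},Q_{t'}\big).\tag{3}$$
Here $K'$ ranges over the components of $K\setminus\{z\}$, the integer $t'$ is the maximum of $\alpha$ on $\partial K'\subseteq\partial K\cup\{z\}$, and $Q_{t'}$ is the prefix of $Q$ of length $t'$. The empty product is 1. The same formula holds in $H$ with $\varphi(Q_{t'})$.

Each pair $(K',\alpha|_{\partial K'})$ is feasible. Indeed, add $z$ to $B_t$ in case 1, or put $B_{t+1}=\{z\}$ in case 2. Then merge all sets of index at least $t'$ into a single set $B_{t'}$, which is connected. A node $y'\in\partial K'$ that lay in $B_j$ with $j\ge\alpha(y')$ now lies in the set of index $\min\{j,t'\}\ge\alpha(y')$.

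By induction, the factors in (3) agree in $G$ and $H$. Summing over $w$ proves the claim.

Every component $K$ of $F-s$ is feasible with $\alpha(s)=0$ and $B_0=\{s\}$. The nodes $u$ and $u'$ have the same feature. If it violates the prescription at $s$, both rooted counts vanish. Otherwise $\hom(F,s;G,u)=\prod_KN_G(K,\alpha,(u))$, and likewise for $H$. This proves the first statement. The second follows by summing over roots and multiplying over the components of the pattern. ∎

### A.4 Proofs of Corollary 1 and Theorem 2

We use the following *interpolation* fact. If an algebra of real functions on a finite set contains the constants and a function $f$, then it contains the indicator of each level set of $f$. Indeed, that indicator is a polynomial in $f$.

Fix $G$ and $H$. A pattern $F$ with a tuple $\bar s\in V(F)^m$ of labelled nodes, repetitions allowed, defines a function on $V(G)^m\sqcup V(H)^m$. Its value at $\bar u$ is the number of homomorphisms that send $\bar s$ to $\bar u$. The product of two such functions is obtained by gluing the patterns along corresponding labelled nodes and merging parallel edges. If gluing creates a loop or contradictory features, the product is zero.

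The indicator of an atomic type is a linear combination of functions of patterns in which all nodes are labelled. To see this, write it as a product of indicators of equalities, node features and featured edges, and of their complements, and expand.

*Proof of Corollary 1 and Theorem 2(a).* Let $\mathcal B^j$ be the span of the functions on $V(G)\sqcup V(H)$ defined by connected rooted patterns of reach at most $j\ell$. It contains the constants. It is an algebra, because gluing at the root does not increase the maximum reach. We show that it contains the indicator of every colour of round $j$. This is clear for $j=0$.

Consider the number of paths $(u,w_1,\dots,w_t)$, with $t\le\ell$, that have a prescribed atomic type and prescribed round-$j$ colours. It is the sum over $w_1,\dots,w_t$ of the product of the indicators of the path edges, the atomic type and the colours. Expanding gives a linear combination of rooted pattern functions. Each pattern has a connected core of at most $\ell+1$ nodes containing the root, and patterns of reach at most $j\ell$ attached by their roots to core nodes. A path from the root cannot return to the core after leaving it, so the reach is at most $(j+1)\ell$. These path counts therefore lie in $\mathcal B^{j+1}$. By interpolation and multiplication, so do the indicators of the colours of round $j+1$.

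By Theorem 1, all functions in $\mathcal B^r$ agree on two nodes with isomorphic trees of height $4\ell r$. This proves the corollary, and $\ell=1$ gives Theorem 2(a). ∎

*Proof of Theorem 2(b).* Let $\mathcal A_m^t$ be the span of the functions of those $(F,\bar s)$, with $\bar s\in V(F)^m$, for which $F-\bar s$ has no path on $2^t$ nodes. For $t=0$ this means that all nodes are labelled. These spaces increase with $t$ and have three further properties.

- Each is an algebra containing the constants, since gluing takes the disjoint union of the unlabelled parts.
- Permuting coordinates or adding a dummy coordinate preserves the index $t$. A dummy coordinate corresponds to an isolated blank labelled node.
- Summing over the last coordinate maps $\mathcal A_{m+1}^t$ into $\mathcal A_m^{t+1}$. It adds at most one node to the unlabelled part, whose paths then have at most $2(2^t-1)+1<2^{t+1}$ nodes.

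We claim that the indicator of each colour $c^t$ lies in $\mathcal A_k^t$. For $t=0$ this is the statement about atomic types. Assume it for $t$. For colours $\gamma_1,\dots,\gamma_k$, the function
$$\bar u\mapsto\sum_w\prod_{i=1}^k\mathbf 1\big[c^t(\bar u[i\leftarrow w])=\gamma_i\big]$$
lies in $\mathcal A_k^{t+1}$ by the three properties. These functions are the multiplicities in (1), so interpolation and multiplication give the claim for $t+1$.

Now sum the indicator of a colour $c^r$ over all tuples of $G$, and separately over all tuples of $H$. The two class sizes equal $\sum_F\lambda_F\hom(F,G)$ and $\sum_F\lambda_F\hom(F,H)$, with the same coefficients. The labelled nodes cut a path in any of these patterns into at most $k+1$ unlabelled pieces. The path therefore has at most
$$k+(k+1)(2^r-1)<(k+1)2^r$$
nodes. If the forests of height $4(k+1)2^r$ are isomorphic, Theorem 1 shows that the two sizes are equal. ∎

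*Proof of Theorem 2(c).* Neuen [11, Theorems 1.2 and 5.1] shows that for every graph $F$ of treewidth greater than $k\ge1$, there are graphs $G,H$ that $k$-WL does not distinguish and that satisfy $\hom(F,G)\ne\hom(F,H)$. Take $F=K_{k+2}$. It has treewidth $k+1$ and no path longer than $k+1$, so Theorem 1 applies with $\ell=k+1$. ∎

*Proof of Theorem 2(d).* Walks from a node of the cycle $C_m$ lift bijectively to walks from $0$ on the integer line. A walk on the line needs at least $m+1$ steps to use two different arcs with the same image in $C_m$. Whether a walk is an etrail depends only on which of its arcs coincide. Hence:

$(\ast\ast)$ *All cycles of length at least $h$ have the same tree $\mathtt{TTT}^h$.*

Put $m=k2^r$. Let $G$ consist of two disjoint copies of $C_m$, and let $H=C_{2m}$. By $(\ast\ast)$, their forests of height $m$ are isomorphic.

For $i\ne j$, the colour $c^t(\bar u)$ determines $\min\{\operatorname{dist}(u_i,u_j),2^t+1\}$. This is clear for $t=0$. For the inductive step, the entry of $w$ in (1) gives the truncated distances from $w$ to both $u_i$ and $u_j$. Any distance of at most $2^{t+1}$ is the minimum, over $w$, of the sum of two such distances that are at most $2^t$.

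Let $k\ge3$. In $G$ there are $k$ distinct nodes whose cyclically consecutive distances all equal $2^r$. In $H$, such a tuple would advance by steps $\pm2^r$. Distinctness forces all signs to agree, which gives $m\equiv0\pmod{2m}$, a contradiction. So some colour $c^r$ occurs only in $G$.

Let $k=2$. An antipodal pair in $C_m$ has two nodes at distance $2^{r-1}$ from both of its members. No pair of distinct nodes in $C_{2m}$ has this property. The colour $c^r$ determines the number of such nodes, so again some colour occurs only in $G$. ∎

### A.5 Proofs of Corollary 2 and Theorem 3

*Proof of Corollary 2.* Suppose that $(H,u')$ is connected and has the same tree of height $4n$. By Theorem 1, the rooted homomorphism counts agree for all connected patterns with at most $n+1$ nodes. Möbius inversion over partitions of the node set expresses the number of injective homomorphisms through homomorphism counts of quotients [12]. Quotients remain connected, and those with loops or contradictory features contribute zero. So the injective counts agree too.

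If $H$ had more than $n$ nodes, it would contain a connected subgraph on $n+1$ nodes that includes $u'$. That subgraph would embed in $G$, which is impossible. We may thus take both $(G,u)$ and $(H,u')$ as patterns. Each embeds in the other, so they are isomorphic.

For the last statement, apply $(\ast\ast)$ to $C_n$ and $C_{n+1}$. ∎

*Proof of Theorem 3.* Let $\bar w=(w_0,\dots,w_h)$ be any tuple. We claim that $c^{h-t}(\bar w)$ determines whether $(w_0,\dots,w_t)$ is an etrail and, if so, the subtree below it in $\mathtt{TTT}^h(G,w_0)$.

Use downward induction on $t$. Being an etrail depends only on the atomic type, as do the features. This settles $t=h$. For $t<h$, equation (1) supplies the multiset of colours $c^{h-t-1}$ obtained by replacing $w_{t+1}$ with each node of $G$. By induction, these colours determine the children, their edge features and their subtrees. Taking $t=0$ and the constant tuples proves the first statement.

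For the second statement, bounded path length is sufficient by Theorem 1. To prove necessity, consider featureless graphs. The induction above spends one counting quantifier per level of the tree, and one more is needed to count roots. So two graphs that satisfy the same sentences of first-order counting logic of quantifier rank $h+1$ have isomorphic forests $\mathtt{TTF}^h$. We now use two published results.

- Two graphs satisfy the same counting sentences of quantifier rank $q$ if and only if they have equal homomorphism counts from all graphs of treedepth at most $q$ [9].
- For every $F$ of treedepth greater than $q$, there are two graphs with equal counts from all graphs of treedepth at most $q$ but different counts from $F$ [10, Theorem 3].

Hence any pattern whose count is determined at height $h$ has treedepth at most $h+1$. Treedepth is monotone under taking subgraphs, and a path on $2^{h+1}$ nodes has treedepth $h+2$. So such a pattern contains no path on $2^{h+1}$ nodes. ∎
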